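# Optimal projection designs for non-Gaussian network tomography

Claude

*Autonomous unpublished manuscript*

**Abstract:** Network tomography estimates the laws of $I$ independent variables from $J$ linear combinations of them. Chen and Cao showed that for centered Gaussian variables, the marginals of $I$ one-dimensional projections give an efficient estimator, and they left the non-Gaussian design problem open. We study this problem for projections of any dimension $d$. The answer is governed by the rank $m$ of the routing columns of the non-Gaussian variables. If $m\le d$, then $I+m(J-m)$ projections give an efficient estimator, for arbitrary regular laws and any smooth parametrization. The theorem of Chen and Cao falls under the case $m=0$. If $m>d$ and the non-Gaussian variables are Gaussian location mixtures with bounded centers, an explicit design reaches efficiency $1-\varepsilon$ with $O((\log 1/\varepsilon)^{3(m-d)/2})$ projections. We prove a matching lower bound over all designs. It holds for every irreducible network and almost every finite mixture with centers on a lattice.

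## 1. Introduction

The quantities that describe the state of a large network are seldom measured directly. Origin-destination traffic is seen through link totals [5, 17], and link delays are seen through path delays [13]. Both problems lead to the model

$$\mathbf Y=A\mathbf X, \tag{1}$$

where $A$ is a known $J\times I$ routing matrix and $\mathbf X$ has independent components. The laws of these components are to be estimated from $n$ independent copies of $\mathbf Y$.

The joint likelihood is costly, so many methods use low-dimensional marginals. Liang and Yu [10] combine the likelihoods of all pairs of coordinates. Chen and Cao [7] introduced general one-dimensional projections. Their main result, Theorem 3.1 of [7], concerns the model $X_i\sim N(0,\theta_i)$. With $\Sigma=\operatorname{cov}(\mathbf Y)$ and $A^i$ the $i$th column of $A$, it says that the $I$ directions $\Sigma^{-1}A^i$, called the *correlation rule*, yield an estimator as efficient as maximum likelihood. They raised the question of how to trade the dimension and number of projections against efficiency, and listed non-Gaussian design as future work.

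For general laws, efficiency can be recovered from a continuum of characteristic function conditions [6, 8], which involves all directions. Moment methods are almost efficient in Gaussian latent-variable models when the signal-to-noise ratio is low [1]. Approximation by functions of finitely many projections has known worst-case rates over Sobolev balls [9, 14], but these give no lower bound for a particular score function. We know of no earlier result that determines how many projections a non-Gaussian tomography model needs.

Let $K_d(\varepsilon)$ be the least number of $d$-dimensional projections whose marginals retain a fraction $1-\varepsilon$ of the Fisher information in every parameter direction. Let $m$ be the rank of the columns of $A$ that belong to non-Gaussian components. We prove three results.

1. If $m\le d$, then $K_d(\varepsilon)\le I+m(J-m)$ for every $\varepsilon>0$, and this many projections give a fully efficient estimator (Theorem 3.1). In particular, one-dimensional projections remain efficient when one component has an arbitrary law. The count $I+J-1$ for that case is exact on the one-router network (Proposition 4.1).

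2. If $m>d$ and the non-Gaussian components are Gaussian location mixtures with bounded centers, then $K_d(\varepsilon)\le C(\log1/\varepsilon)^{3(m-d)/2}$ (Theorem 3.2).

3. No design improves this order. For every irreducible network and almost every finite mixture with lattice centers (Theorem 3.3),
$$K_d(\varepsilon)\asymp(\log 1/\varepsilon)^{3(m-d)/2},\qquad d<m. \tag{2}$$
Thus the condition $m\le d$ in the first result cannot be relaxed.

Section 2 defines the efficiency of a design and gives the estimator. Section 3 constructs the designs and proves their optimality. Section 4 applies the results to traffic and delay tomography, and Section 5 concludes.

We use the following conventions. The norm in $L^2$ of the relevant probability law is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. The imaginary unit is $\mathrm i$, and $\hat F(t)=\int F(z)e^{-\mathrm it\cdot z}dz$, extended to tempered distributions. The derivative along a vector $\nu$ is $\partial_\nu$. Positive constants $c,C$ may change from line to line. They may depend on the network and the true parameter, but never on the design or on $\varepsilon$.

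## 2. Efficiency of a set of projections

### 2.1. Information and loss

The matrix $A$ has entries 0 or 1, rank $J$, and no zero column. The law of each $X_i$ depends on a parameter $\gamma$ in an open subset of a Euclidean space. It has finite positive variance and is differentiable in quadratic mean, with score $\dot\ell_i$. The score and information of $\mathbf Y$ are then [3, Appendix A.5]

$$S=\sum_iE[\dot\ell_i(X_i)\mid\mathbf Y],\qquad \mathcal I=E[SS^T].$$

Let $\mathcal N$ be the set of non-Gaussian components. For $j\notin\mathcal N$ we have $X_j\sim N(\mu_j,\theta_j)$, where $\mu_j$ and $\theta_j$ are continuously differentiable functions of $\gamma$. Put

$$m=\dim\operatorname{span}\{A^i:i\in\mathcal N\}.$$

A *design* $\mathcal B$ is a list of $K$ matrices $B_k$, each with $J$ rows and at most $d$ columns. Let $\mathcal R_{\mathcal B}$ be the closure in $L^2$ of the sums $\sum_k g_k(B_k^T\mathbf Y)$ with square-integrable terms. Let $\Pi$ be the orthogonal projection onto this space, and put $\mathcal I_{\mathcal B}=\operatorname{cov}(\Pi S)$.

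Under the usual regularity conditions, the marginal likelihood and marginal characteristic function estimators of [7, 10] have influence functions in $\mathcal R_{\mathcal B}$, however the marginals are weighted. If a regular estimator has such an influence function $\psi$, then $E[\psi(\Pi S)^T]=E[\psi S^T]$ is the identity. By Cauchy–Schwarz its asymptotic covariance is at least $\mathcal I_{\mathcal B}^{-1}$. Moment estimators based on bounded approximations to $\Pi S$ come arbitrarily close to this bound.

The *loss* of $\mathcal B$ is the least $\varepsilon\ge0$ such that $\mathcal I_{\mathcal B}\succeq(1-\varepsilon)\mathcal I$. Equivalently,

$$\operatorname{dist}(a^TS,\mathcal R_{\mathcal B})^2\le\varepsilon\|a^TS\|^2\quad\text{for all }a. \tag{3}$$

We define $K_d(\varepsilon)$ as the least size of a design with loss at most $\varepsilon$. Since the scores span a finite-dimensional space, the loss is at most $C$ times the largest squared distance from a coordinate of $S$ to $\mathcal R_{\mathcal B}$.

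**Remark.** Some restriction on how the marginals are used is needed for the question to be meaningful. The exact unordered samples of $J+1$ random projections almost surely determine the whole joint sample [16].

### 2.2. Parameter estimation

As in [7], the directions must be chosen from a pilot estimate. For statements about estimators we assume that the model for $\mathbf Y$ is *regular*, meaning continuously differentiable in quadratic mean with nonsingular information. We also assume that a $\sqrt n$-consistent pilot $\tilde\gamma$, such as a moment estimator, is available. We round it to a grid of mesh $n^{-1/2}$.

Suppose that for each $\gamma$ and $n$ we have a design with loss at most $\varepsilon_n$ at $\gamma$, where $0<\varepsilon_n\to0$. By (3) there is a sum $\psi_{n,\gamma}$ of functions of these projections with

$$E_\gamma\psi_{n,\gamma}=0,\qquad E_\gamma|\psi_{n,\gamma}-S_\gamma|^2\le2\varepsilon_n\operatorname{tr}\mathcal I(\gamma).$$

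Writing $P_n$ for the sample average, define

$$\hat\gamma=\tilde\gamma+\mathcal I(\tilde\gamma)^{-1}P_n\psi_{n,\tilde\gamma}. \tag{4}$$

The correction is linear in the empirical marginals of the projections.

**Lemma 2.1.** *The estimator (4) is asymptotically efficient. In particular, $\sqrt n(\hat\gamma-\gamma)\to_dN(0,\mathcal I^{-1})$.*

*Proof.* In a regular model, Le Cam's estimator $\tilde\gamma+\mathcal I(\tilde\gamma)^{-1}P_nS_{\tilde\gamma}$ is efficient [3, Section 2.5]. Let $\gamma_n=\gamma+O(n^{-1/2})$ be deterministic. By Chebyshev's inequality, $\sqrt nP_n(\psi_{n,\gamma_n}-S_{\gamma_n})\to0$ in probability under $\gamma_n$. By contiguity the same holds under $\gamma$. With probability arbitrarily close to one, $\tilde\gamma$ is one of a bounded number of such grid points. The two estimators therefore differ by $o_P(n^{-1/2})$. □

## 3. Optimal design of projections for non-Gaussian models

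### 3.1. The score function

Let $Z=\Sigma^{-1/2}(\mathbf Y-E\mathbf Y)$ and $v_i=\Sigma^{-1/2}A^i$. The correlation rule consists of the projections $v_i\cdot Z$. Rotate so that the $v_i$ with $i\in\mathcal N$ span the first $m$ coordinates, and write

$$Z=(T,R)\in\mathbb R^m\times\mathbb R^{J-m}.$$

This is the splitting used in non-Gaussian component analysis [4]. Let $r_j$ consist of the last $J-m$ coordinates of $v_j$.

**Lemma 3.1.** *The vector $R$ is standard normal and independent of $T$. Each coordinate of $S$ has the form*

$$\sum_{j\notin\mathcal N}a_j(r_j\cdot R)^2+g_0(T)+\sum_{l=1}^{J-m}R_l\,g_l(T), \tag{5}$$

*with constants $a_j$ and square-integrable $g_l(T)$.*

*Proof.* The vector $R=\sum_{j\notin\mathcal N}(X_j-\mu_j)r_j$ is Gaussian with identity covariance. For $j\notin\mathcal N$ put

$$\zeta_j=X_j-\mu_j-\theta_j\,r_j\cdot R.$$

These variables are jointly Gaussian with $R$ and uncorrelated with it. Hence $R$ is independent of $(\zeta,X_{\mathcal N})$.

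The vector $T$ is an affine function of $(\zeta,X_{\mathcal N})$ plus a linear function of $R$. The latter is zero because $\operatorname{cov}(T,R)=0$. So $R$ is independent of $(T,\zeta,X_{\mathcal N})$.

For $i\in\mathcal N$ it follows that $E[\dot\ell_i\mid Z]=E[\dot\ell_i\mid T]$. For $j\notin\mathcal N$, the score $\dot\ell_j$ is a polynomial of degree at most two in $\zeta_j+\theta_jr_j\cdot R$. Expanding it and conditioning on $(T,R)$ gives (5). □

Our rates concern the following mixture models.

**Condition (M).** For $i\in\mathcal N$, $X_i=\eta_i+G_i$, where $\eta_i$ is bounded and $G_i\sim N(0,\theta_i)$ is independent of it, with $\theta_i>0$. Each coordinate of $\dot\ell_i$ is the conditional expectation, given $X_i$, of a polynomial of degree at most two in $G_i$ whose coefficients are bounded functions of $\eta_i$.

The condition holds for a finite mixture $\sum_k\pi_{ik}N(\mu_{ik},\theta_i)$ with positive weights and distinct centers. Any of the weights, centers and variances may be unknown. The polynomial is the score that would be available if the mixture label were observed.

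**Lemma 3.2.** *Under (M) there is $b>0$ such that each $g_l$ extends holomorphically to $\{t\in\mathbb C^m:|\operatorname{Im}t|<2b\}$, with $|g_l(t)|\le C(1+|t|)^2$. Also $(E|T|^k)^{1/k}\le C\sqrt k$ for all $k\ge1$.*

*Proof.* Write $T=x+\Gamma$, where $x$ is a bounded function of $\eta$ and $\Gamma$ is centered Gaussian and independent of $\eta$. This gives the moment bound. The covariance $V$ of $\Gamma$ is nonsingular, because the $G_i$ enter along vectors that span $\mathbb R^m$.

In the conditional expectations defining $g_l$, condition first on $(\eta,\Gamma)$. The result is a polynomial of degree at most two in $\Gamma=T-x$, with bounded coefficients depending on $\eta$. Call it $P(T,\eta)$. Bayes' formula gives

$$g_l(t)=\frac{E[P(t,\eta)w(t)]}{E[w(t)]},\qquad w(t)=\exp\{x^TV^{-1}t-\tfrac12x^TV^{-1}x\}.$$

Choose $b$ so that $|x^TV^{-1}\operatorname{Im}t|\le1$ on the stated domain. There $\operatorname{Re}w\ge|w|\cos1$, which proves both holomorphy and the bound. □

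### 3.2. Optimal projections

For each $k\in\{1,\dots,m\}$, split the other $m-1$ indices into a set $U_k$ of size $\min(d,m)-1$ and a set $V_k$ of size $(m-d)_+$. Let $W\subset\mathbb R$ be finite and nonempty, let $\delta>0$, and put $R_0=0$. The design $\mathcal B(W,\delta)$ consists of the projections $r_j\cdot R$ for $j\notin\mathcal N$, together with

$$\Big(T_k+\sum_{j\in V_k}w_jT_j+\delta R_l,\ \ (T_j)_{j\in U_k}\Big),\qquad 1\le k\le m,\quad w\in W^{V_k},\quad 0\le l\le J-m. \tag{6}$$

Each has dimension at most $d$. Since $|\mathcal N|\ge m$, their number is at most

$$I-m+m(J-m+1)\,|W|^{(m-d)_+}. \tag{7}$$

For $m=0$ this design is the correlation rule. The small tilts $\delta R_l$ serve to produce the products in (5) as difference quotients.

Call $\tau\in\mathbb R^m$ a *design frequency* if, for some $k$, we have $\tau_k\ne0$ and $\tau_j/\tau_k\in W$ for all $j\in V_k$. Let $\mathcal E_W$ be the closed span of the corresponding waves $e^{\mathrm i\tau\cdot T}$. Allowing complex-valued approximants does not change the distance from a real function to $\mathcal R_{\mathcal B}$.

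**Lemma 3.3.** *If $s$ has the form (5), then*

$$\limsup_{\delta\to0}\operatorname{dist}(s,\mathcal R_{\mathcal B(W,\delta)})\le\sum_{l=0}^{J-m}\operatorname{dist}(g_l,\mathcal E_W).$$

*Proof.* The first sum in (5) lies in $\mathcal R_{\mathcal B(W,\delta)}$. For a design frequency $\tau$, so do $e^{\mathrm i\tau\cdot T}$ and

$$\frac{e^{\mathrm i(\tau\cdot T+\delta\tau_kR_l)}-e^{\mathrm i\tau\cdot T}}{\mathrm i\delta\tau_k}.$$

This quotient differs from $R_le^{\mathrm i\tau\cdot T}$ by at most $\delta|\tau_k|R_l^2/2$. Now approximate each $g_l$ by a finite combination $g$ of such waves, and use $\|R_l(g_l-g)\|=\|g_l-g\|$ for $l\ge1$. □

**Theorem 3.1.** *Suppose that $m\le d$, with no condition on the non-Gaussian laws beyond those of Section 2.1. Then*

$$K_d(\varepsilon)\le I+m(J-m)\quad\text{for every }\varepsilon>0.$$

*Under the assumptions of Section 2.2, the estimator (4) with at most $I+m(J-m)$ projections is asymptotically efficient. If $m=0$, the correlation rule has loss zero.*

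*Proof.* The case $m=0$ follows at once from (5). If $1\le m\le d$, the sets $V_k$ are empty, so every nonzero $\tau$ is a design frequency. By uniqueness of Fourier transforms, $\mathcal E_W$ contains every square-integrable function of $T$. Lemma 3.3 shows that the loss tends to zero with $\delta$. Apply (7) and Lemma 2.1. □

When $m>d$, a grid of directions is needed. For an integer $L\ge1$ and a small constant $c_0\le1$, put

$$\Delta=c_0L^{-3/2},\qquad W_L=\Delta\mathbb Z\cap[-2,2].$$

The mesh follows a rule familiar in computed tomography [12]: the angular resolution should be the reciprocal of bandwidth times radius. At accuracy $e^{-L}$, the functions $g_l$ have bandwidth of order $L$ and the data have radius of order $\sqrt L$.

**Lemma 3.4.** *If $g$ and $T$ satisfy the conclusions of Lemma 3.2 and $c_0$ is small enough, then $\operatorname{dist}(g,\mathcal E_{W_L})\le Ce^{-cL}$.*

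*Proof.* We first approximate a single wave with $0<|\tau|\le L$. Choose $k$ with $|\tau_k|$ largest. For each $j\in V_k$, interpolate the function $w\mapsto e^{\mathrm i\tau_kwT_j}$ by a polynomial at the first $L$ grid points to the right of $\tau_j/\tau_k$. These points lie in $W_L$, and the $s$th is within $s\Delta$ of $\tau_j/\tau_k$. The interpolation error at $\tau_j/\tau_k$ is therefore at most

$$\frac{|\tau_kT_j|^L}{L!}\,L!\,\Delta^L\le\Big(\frac{c_0|T|}{\sqrt L}\Big)^L=:\xi.$$

In $e^{\mathrm i\tau\cdot T}=\prod_je^{\mathrm i\tau_jT_j}$, replace each factor with $j\in V_k$ by its interpolant. The result is a linear combination of waves with design frequencies, and its error is at most $(1+\xi)^m-1$. For $1\le s\le m$ and small $c_0$, the moment bound gives

$$\|\xi^s\|\le(c_0C\sqrt{2m})^{sL}\le e^{-L}.$$

Hence

$$\operatorname{dist}(e^{\mathrm i\tau\cdot T},\mathcal E_{W_L})\le2^me^{-L},\qquad|\tau|\le L. \tag{8}$$

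Next let $\chi$ be the convolution of the standard normal density with the indicator of the ball of radius $2\sqrt L$. On $\mathbb R^m$ we have $0\le\chi\le1$, and $1-\chi(t)\le Ce^{-cL}$ for $|t|\le\sqrt L$. The sub-Gaussian tails of $T$ then give $\|g(1-\chi)\|\le Ce^{-cL}$.

The function $\chi$ is entire, with $|\chi(t+\mathrm is)|\le e^{|s|^2/2}\chi(t)$. Shifting the contour by distance $b$ gives

$$|\widehat{g\chi}(\tau)|\le CL^{(m+2)/2}e^{-b|\tau|}.$$

Write $g\chi$ as an integral of waves by Fourier inversion. Use (8) for $|\tau|\le L$, and bound the distance by 1 for $|\tau|>L$. This gives $\operatorname{dist}(g\chi,\mathcal E_{W_L})\le Ce^{-cL}$. □

**Theorem 3.2.** *Suppose that (M) holds and $m>d$. For sufficiently small $\delta$, depending on $L$, the design $\mathcal B(W_L,\delta)$ has loss at most $Ce^{-cL}$. Consequently*

$$K_d(\varepsilon)\le C(\log1/\varepsilon)^{3(m-d)/2},\qquad0<\varepsilon\le1/2.$$

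*Proof.* The first claim follows from Lemmas 3.2–3.4. For the second, take $L=\lceil C\log(1/\varepsilon)\rceil$ and use $|W_L|\le CL^{3/2}$ in (7). □

### 3.3. Comparison with all other projections

We now show that the order in Theorem 3.2 cannot be improved, even by a design that knows the true parameter. We start with a lower bound for approximating a single function. It uses the classical fact that a homogeneous polynomial vanishing on the projection directions annihilates functions of those projections; see [11].

An entire function has *exponential type* if it is bounded by $Ce^{C|t|}$ on $\mathbb C^m$.

**Lemma 3.5.** *Let $1\le d<m$. Let $p$ be a density on $\mathbb R^m$ with $p(z)\ge ce^{-C|z|^2}$, and let $F\in L^2(p)$ be continuous with polynomial growth. Suppose that $\Psi\hat F=\Phi$ as distributions on $\mathbb R^m$, where $\Psi$ and $\Phi$ are entire of exponential type and $\Phi\not\equiv0$. Then, for all $K\ge1$, all matrices $B_k$ of rank at most $d$, and all $g_k(B_k^Tz)\in L^2(p)$,*

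$$\rho:=\Big\|F-\sum_{k=1}^Kg_k(B_k^Tz)\Big\|\ge\exp\{-CK^{2/(3(m-d))}\}.$$

*Proof.* After a dilation we may assume that $p(z)\ge ce^{-|z|^2}$.

*Step 1: frequencies at which $\Phi$ is not too small.* Let $j$ be the degree of the first nonzero homogeneous term in the Taylor series of $\Phi$. This term has modulus at least $c$ on some nonempty open subset $O$ of the real unit sphere.

For $\omega\in O$ and $L\ge1$, the entire function $\lambda\mapsto\lambda^{-j}\Phi(\lambda\omega)$ has modulus at least $c$ at zero and at most $e^{CL}$ on $|\lambda|=4L$. Apply the two-constants theorem to this disc, slit along $[L,2L]$. The harmonic measure of the slit seen from zero is a positive absolute constant. Hence

$$\max_{L\le r\le2L}|\Phi(r\omega)|\ge e^{-CL},\qquad\omega\in O. \tag{9}$$

*Step 2: an annihilating polynomial.* Put $D=\lceil C_0K^{1/(m-d)}\rceil$ and $L=D^{2/3}$. The real homogeneous polynomials of degree $D$ form a space of dimension $N=\binom{D+m-1}{m-1}$. Give it the inner product of the uniform probability measure $\sigma$ on the sphere. By rotation invariance, every orthonormal basis satisfies $\sum_aQ_a^2=N$ on the sphere.

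Let $\mathcal Q$ be the subspace of polynomials that vanish on the column space of every $B_k$. For $C_0$ large enough,

$$\operatorname{codim}\mathcal Q\le K\binom{D+d-1}{d-1}\le\tfrac12\sigma(O)N.$$

Take an orthonormal basis adapted to $\mathcal Q\oplus\mathcal Q^\perp$. The sum of squares of the basis elements in $\mathcal Q^\perp$ has integral at most $\sigma(O)N/2$. It is therefore at most $N/2$ at some $\omega\in O$. Set

$$Q=N^{-1}\sum_{Q_a\in\mathcal Q}Q_a(\omega)Q_a.$$

Then $Q\in\mathcal Q$ and $Q(\omega)\ge1/2$. By Cauchy–Schwarz, $|Q|\le1$ on the sphere.

Banach's theorem [2] states that a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. With the binomial expansion, it gives

$$|Q(t+\mathrm is)|\le(|t|+|s|)^D,\qquad t,s\in\mathbb R^m. \tag{10}$$

*Step 3: test functions.* Choose $r\in[L,2L]$ attaining the maximum in (9), and put $t_0=r\omega$. Define

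$$h(\zeta)=Q\big((t_0+\zeta)/r\big)\exp\Big(-\tfrac18\sum_j\zeta_j^2\Big),\qquad\zeta\in\mathbb C^m.$$

Let $\Xi$ be either $\Phi$ or $\Psi$, and write $\zeta=\tau+\mathrm is$. Since $D/r\le\sqrt L$, (10) gives

$$\begin{aligned}|\Xi(t_0+\zeta)h(\zeta)|&\le\exp\{CL+C\sqrt L(|\tau|+|s|)-|\tau|^2/8+|s|^2/8\}\\&\le\exp\{CL-|\tau|^2/16+|s|^2/4\}.\end{aligned}$$

For $y\in\mathbb R^m$ put

$$\phi(y)=\int\Phi(t_0+\tau)h(\tau)e^{\mathrm i\tau\cdot y}d\tau,\qquad\psi(y)=\int\Psi(t_0+\tau)h(\tau)e^{\mathrm i\tau\cdot y}d\tau.$$

Shifting the contour to imaginary part $s=2y$ yields

$$|\phi(y)|+|\psi(y)|\le e^{CL-|y|^2}. \tag{11}$$

Apply the identity $\Psi\hat F=\Phi$ to the test function $H_y(t)=h(t-t_0)e^{\mathrm i(t-t_0)\cdot y}$. Its Gaussian decay allows approximation by compactly supported test functions on both sides. We obtain

$$\phi(y)=\int F(z)k_y(z)\,dz,\qquad k_y(z)=e^{-\mathrm it_0\cdot z}\psi(y-z).$$

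By (11),

$$\int\frac{|k_y|^2}{p}\le e^{CL}\int e^{-2|z-y|^2+|z|^2}dz\le e^{CL+2|y|^2}.$$

In particular, each $g_k(B_k^Tz)k_y(z)$ is integrable.

Moreover, $\int k_y(z)e^{\mathrm it\cdot z}dz=(2\pi)^m\Psi(t)H_y(t)$ vanishes on the column space of $B_k$, because $Q$ does. The image of the measure $k_y(z)dz$ under $B_k^T$ is therefore zero, and so $\int g_k(B_k^Tz)k_y(z)dz=0$. Cauchy–Schwarz now gives

$$|\phi(y)|\le\rho\,e^{CL+|y|^2}. \tag{12}$$

*Step 4: conclusion.* Combining (11) and (12) with exponents $3/4$ and $1/4$ gives $|\phi(y)|\le\rho^{1/4}e^{CL-|y|^2/2}$. By Fourier inversion,

$$(2\pi)^m|\Phi(t_0)|\,Q(\omega)=\Big|\int\phi(y)dy\Big|\le\rho^{1/4}e^{CL}.$$

With (9) and $Q(\omega)\ge1/2$, this implies $\rho\ge e^{-CL}$. Finally, $L\le CK^{2/(3(m-d))}$. □

We apply this lemma to the *lattice mixture model*. It is the case of (M) in which each $\eta_i$, $i\in\mathcal N$, takes values in a fixed finite set of at least two integers, with positive probabilities $\pi_i$. The Gaussian variances $\theta_1,\dots,\theta_I$ are coordinates of $\gamma$. The probabilities may be known or unknown.

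By translation, assume that the Gaussian parts are centered and that the least value of each $\eta_i$ is zero. Relabel so that $1\in\mathcal N$. Let the columns of the $J\times m$ matrix $M$ be a basis of the lattice generated by the $A^i$, $i\in\mathcal N$. Write $A^i=M\alpha_i$ with $\alpha_i\in\mathbb Z^m$, and put

$$\Sigma_0=A\operatorname{diag}(\theta)A^T,\qquad\Omega=M^T\Sigma_0^{-1}M,\qquad x=\sum_{i\in\mathcal N}\eta_i\alpha_i,\qquad z=M^T\Sigma_0^{-1}\mathbf Y.$$

Then $\mathbf Y$ is $Mx$ plus an independent $N(0,\Sigma_0)$ vector. Let $\mathcal X\subset\mathbb Z^m$ be the support of $x$. The conditional probabilities of $x$ given $\mathbf Y$ are $c_xe^{x\cdot z}/f(z)$, where

$$f(z)=\sum_{x\in\mathcal X}c_xe^{x\cdot z},\qquad c_x=P(x)e^{-x^T\Omega x/2}.$$

Differentiating the Gaussian density shows that the score for $\theta_1$ is $F(z)/2$ minus a constant, where

$$F(z)=E\big[\{\alpha_1\cdot(z-\Omega x)\}^2\mid z\big]=(\alpha_1\cdot z)^2-2(\alpha_1\cdot z)\frac{\partial_{\Omega\alpha_1}f}{f}+\frac{\partial^2_{\Omega\alpha_1}f}{f}. \tag{13}$$

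The next lemma is a form of the meromorphic continuation of Mellin transforms of rational functions, for which see [15]. We give a direct proof because we need a growth bound.

**Lemma 3.6.** *There is a finite nonempty set $\mathcal V\subset\mathbb Z^m\setminus\{0\}$, depending only on $\mathcal X$, such that for*

$$\Psi(t)=\prod_{\nu\in\mathcal V}(e^{-2\pi\nu\cdot t}-1)^3$$

*the distribution $\Phi=\Psi\hat F$ is an entire function of exponential type.*

*Proof.* Cut $\mathbb R^m$ by the coordinate hyperplanes and by the hyperplanes $(x-x')\cdot z=0$ for distinct $x,x'\in\mathcal X$. Triangulate the pieces into cones $\{\sum_ks_k\nu_k:s_k\ge0\}$, with $\nu_1,\dots,\nu_m$ linearly independent integer vectors. Let $\mathcal V$ contain all these generators. It suffices to treat the restriction of $F$ to one cone.

On that cone a single $x_*\in\mathcal X$ maximizes $x\cdot z$. With $u_k=e^{-s_k}$, every $e^{(x-x_*)\cdot z}$ is a monomial in $u$ with nonnegative integer exponents. Thus $e^{-x_*\cdot z}f(z)$ is a polynomial in $u$ that is positive on $[0,1]^m$. By (13), $F$ is a finite sum of terms $s^\kappa g(u)$, where $|\kappa|\le2$ and $g$ is holomorphic near $[0,1]^m$.

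For $\operatorname{Re}\lambda_k>0$, the Laplace transform of such a term is

$$(-\partial_\lambda)^\kappa\int_{[0,1]^m}g(u)\prod_ku_k^{\lambda_k-1}\,du. \tag{14}$$

Let $\mathcal C$ run from 1 to a small positive number, once counterclockwise around zero, and back to 1. The integral in (14) equals

$$\prod_k(e^{2\pi\mathrm i\lambda_k}-1)^{-1}\int_{\mathcal C^m}g(u)\prod_ku_k^{\lambda_k-1}\,du.$$

The contour integral is entire of exponential type, since $\log u_k$ is bounded on $\mathcal C$. Hence (14) becomes entire of exponential type after multiplication by $\prod_k(e^{2\pi\mathrm i\lambda_k}-1)^3$.

Up to a constant Jacobian, the Fourier transform of the term is the distributional limit of (14) at $\lambda_k=a+\mathrm i\nu_k\cdot t$ as $a\downarrow0$. The multipliers converge smoothly to factors of $\Psi$, which proves the claim. □

Call $A$ *irreducible* if its columns cannot be split into two nonempty groups whose spans meet only at zero. A reducible model separates, after a linear change of coordinates, into independent smaller models.

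**Lemma 3.7.** *If $A$ is irreducible, then $\Phi\not\equiv0$ for Lebesgue-almost every $(\theta,\pi)$.*

*Proof.* We first show that none of the rational functions $\omega_{ij}(\theta)=A^{iT}\Sigma_0^{-1}A^j$ vanishes identically. Since

$$\partial\omega_{ij}/\partial\theta_k=-\omega_{ik}\omega_{kj},$$

the relation $\omega_{ij}\not\equiv0$ is transitive. It is also reflexive and symmetric. Different equivalence classes have $\Sigma_0^{-1}$-orthogonal spans, so irreducibility leaves only one class. Thus all $\omega_{ij}$ are nonzero for almost every $\theta$.

On $\mathbb R^m$, the function $\Psi$ is $\prod_\nu(\nu\cdot t)^3$ times a smooth nonvanishing function. So $\Phi\equiv0$ implies $\mathcal DF\equiv0$, where $\mathcal D=\prod_{\nu\in\mathcal V}\partial_\nu^3$. This operator does not depend on $(\theta,\pi)$. For fixed $z$, the value $\mathcal DF(z)$ is real analytic in $(\theta,\pi)$ and continuous up to the boundary of the probability simplices. It therefore suffices to find one parameter, possibly on that boundary, with $\mathcal DF\not\equiv0$.

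Relabel so that $\alpha_1,\dots,\alpha_m$ are independent, keeping index 1 fixed. Choose $\theta$ with all $\omega_{ij}\ne0$. For $i\le m$ let $\eta_i$ be uniform on two of its values, $0$ and $b_i$. Set the remaining $\eta_i$ to zero. In the variables $u_i=e^{b_i\alpha_i\cdot z}$, the polynomial $f$ has degree one in each variable, and

$$f\propto1+\sum_ie_iu_i+\sum_{i<j}e_ie_j\exp(-b_ib_j\omega_{ij})u_iu_j+\cdots,\qquad e_i>0.$$

The factors in a nontrivial factorization of $f$ would involve disjoint sets of variables. This would force some $\omega_{ij}$ to vanish, so $f$ is irreducible.

By (13), $\mathcal DF$ equals $-2(\alpha_1\cdot z)\mathcal D\partial_{\Omega\alpha_1}\log f$ plus a rational function of $u$. The function $\alpha_1\cdot z=b_1^{-1}\log u_1$ is not rational. Hence $\mathcal DF\equiv0$ would give $\partial_{\nu_1}\cdots\partial_{\nu_s}\log f\equiv0$ for some nonzero vectors $\nu_1,\dots,\nu_s$. But

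$$f^s\,\partial_{\nu_1}\cdots\partial_{\nu_s}\log f\equiv(-1)^{s-1}(s-1)!\prod_k\partial_{\nu_k}f\pmod f,$$

so $f$ would divide some $\partial_{\nu_k}f$. This derivative is taken in $z$. It is a nonzero polynomial in $u$, of degree at most one in each variable, with zero constant term. It cannot be a multiple of $f$, which is a contradiction. □

**Theorem 3.3.** *In the lattice mixture model, let $A$ be irreducible and $m>d$. For almost every $(\theta,\pi)$, every design of $K$ projections of dimension at most $d$ has loss at least $\exp\{-CK^{2/(3(m-d))}\}$. Consequently*

$$K_d(\varepsilon)\asymp(\log1/\varepsilon)^{3(m-d)/2}\qquad\text{as }\varepsilon\to0.$$

*Proof.* The residual $\mathbf Y-M\Omega^{-1}z$ does not involve $x$ and is uncorrelated with the Gaussian part of $z$. It is therefore independent of $z$. It follows that $E[g(B^T\mathbf Y)\mid z]$ is a function of the projection $B^TM\Omega^{-1}z$, which has dimension at most $d$.

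Conditional expectation given $z$ is a contraction and fixes $F(z)$. So $\operatorname{dist}(F,\mathcal R_{\mathcal B})$ is at least the distance from $F$ to sums of functions of $K$ such projections of $z$.

The density of $z$ is a finite mixture of nonsingular Gaussians, so it is at least $ce^{-C|z|^2}$. Lemmas 3.6 and 3.7 supply the remaining hypotheses of Lemma 3.5. That lemma and (3), applied to the score for $\theta_1$, give the lower bound. The upper bound is Theorem 3.2. □

## 4. Applications to network tomography

### 4.1. Traffic demand tomography

Consider the Gaussian traffic model of [5], in which the variance is proportional to a power of the mean. Simulations in [7] suggested that the correlation rule is close to optimal for it. Here $m=0$, so by Theorem 3.1 the rule has loss exactly zero, and the estimator (4) is efficient.

Suppose next that one flow is non-Gaussian, for example lognormal or subject to bursts. Then $I+J-1$ one-dimensional projections suffice. For mixtures we can give the exact number, by a version of Sylvester's rank bound for sums of powers of linear forms.

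**Proposition 4.1.** *Let $J\ge2$ and $\mathcal N=\{1\}$. Suppose that (M) holds with $\eta_1$ nonconstant, that all the $\theta_j$ are coordinates of $\gamma$, and that $v_1\cdot v_j\ne0$ for all $j$. Put $I'=\dim\operatorname{span}\{r_jr_j^T\}$. Then $K_1(\varepsilon)=J+I'$ for all sufficiently small $\varepsilon>0$.*

*Proof.* The first sum in (5) needs only $I'$ of the projections $r_j\cdot R$, and (6) adds $J$ more. This gives the upper bound.

For the lower bound, write $v_j=(c_j,r_j)$, where $c_j\ne0$. Let $\ell$ be the log-density of $T$. It is smooth, and $\ell''$ is nonconstant because $T$ is not Gaussian. By the heat equation, the score $S_j$ for $\theta_j$ is $\partial_{v_j}^2p_Z/(2p_Z)$, where $p_Z$ is the density of $Z$. Thus

$$2S_j=(r_j\cdot R)^2-|r_j|^2-2c_j(r_j\cdot R)\ell'(T)+c_j^2(\ell''+\ell'^2)(T).$$

Consider the span of the Hessians of these functions at all points. Varying $R$ at a point where $\ell'''\ne0$ isolates the $(T,T)$ entry. Varying $T$ then gives the off-diagonal blocks $r_j$, which span $\mathbb R^{J-1}$. The remaining blocks are the $r_jr_j^T$. The span therefore has dimension $J+I'$.

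Hence we can choose $J+I'$ linearly independent matrices of the form $\int S_j\nabla^2\phi\,dz$, with $\phi$ smooth and compactly supported. Each map $g\mapsto\int g\nabla^2\phi\,dz$ is continuous on $L^2(p_Z)$, and it sends a function of $w\cdot Z$ to a multiple of $ww^T$. If the loss is small enough, the matrices stay independent when $S_j$ is replaced by $\Pi S_j$. They then lie in a space of dimension at most $K$, so $K\ge J+I'$. □

For a router with $q\ge2$ inputs and $q$ outputs, $I=q^2$ and $J=2q-1$. Up to a linear isomorphism, the columns of $A$ are the signed incidence vectors of the complete bipartite graph. Any two edges lie on a four-cycle, which is a minimal linear dependence. So $A$ is irreducible, and the first part of the proof of Lemma 3.7 gives $v_1\cdot v_j\ne0$ for almost all variances.

Passing from $v_j$ to $r_j$ contracts one edge. This creates no parallel edges, since the graph has no triangles. The squares of the remaining incidence vectors have distinct off-diagonal supports, so $I'=I-1$. The count in Theorem 3.1 is therefore exact. On the $7\times16$ network studied in [7], one such flow raises the number of projections needed for efficiency from 16 to 22.

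### 4.2. Network delay tomography

Take a multicast tree with one root link, in which every internal node branches. The column of each non-leaf link is the sum of the independent columns of its children, so $A$ is irreducible. Let each link delay be a discrete delay on a common grid, as in [10, 13], plus Gaussian jitter of unknown variance. Then $m=J$, and (2) holds for almost every parameter.

On the two-leaf tree, efficiency $1-\varepsilon$ takes order $(\log1/\varepsilon)^{3/2}$ one-dimensional projections, although three already identify the laws up to shifts [7]. On the four-leaf tree the orders are $(\log1/\varepsilon)^{9/2}$, $(\log1/\varepsilon)^3$ and $(\log1/\varepsilon)^{3/2}$ for $d=1,2,3$. In particular, no weighting of the six pairwise marginals is fully efficient.

## 5. Conclusion and future work

The rank of the non-Gaussian columns determines how far the theorem of Chen and Cao extends. A fixed number of projections is efficient whenever this rank does not exceed their dimension. In lattice mixture models, each further unit of rank multiplies the required number by a factor of order $(\log1/\varepsilon)^{3/2}$, and the design (6) attains this order.

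Several questions remain open. Our lower bound requires lattice centers and excludes a null set of parameters. We have no rate for nonsmooth laws, such as M/M/1 delays, when $m>d$. We have also not tracked how the constants depend on the network, or how the tilt $\delta$ should be chosen in a finite sample.
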